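\documentclass[nopreprintline]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\syn}{\mathsf{Syn}}
\newcommand{\sub}{\mathsf{Sub}}
\newcommand{\sch}{\mathsf{Sch}}
\newcommand{\mos}{\mathfrak{m}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\F}[1]{\mathsf{#1}}

\begin{document}
\title{Synergistic Knowledge on a Shared Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic of synergistic knowledge of Cachin, Lehnherr, and Studer is motivated by processes that share a queue, and its axiom system $\syn$ is complete for abstract semi-simplicial models. We determine how far completeness carries over to the queue itself, that is, to models that contain every interleaving of the agents' operations and in which a group sees the relative order of its own operations. For two agents, $\syn$ remains complete if one of them may enqueue arbitrarily often. For three or more agents, validity is decidable if every agent has a bounded number of operations, $\Pi^0_1$-complete if exactly one agent is unbounded, and $\Pi^1_1$-complete if at least two are. Thus, one unbounded agent and two agents that enqueue once already rule out every recursively enumerable axiomatisation. The lower bounds rest on a variant of Arrow's impossibility theorem, which lets a formula name individual operations.
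\end{abstract}
\maketitle

\section{Introduction}

Simplicial models of epistemic logic describe a global state by the local states that it consists of. Semi-simplicial sets also allow several faces on the same vertices, so that a group can see more than its members see separately. Goubault, Kniazev, Ledent, and Rajsbaum~\cite{GKLR} study such models with one modality for each set of agents. Cachin, Lehnherr, and Studer~\cite{CLS} introduce a finer language, with a modality $[G]$ for each \emph{agent pattern} $G$, i.e., each family of sets of agents. Their main theorem states that the axiom system $\syn$ is sound and complete.

The example that motivates~\cite{CLS} is a shared queue. Two processes enqueue one value each. Neither knows which value came first, but the pair does, and so the two outcomes are parallel edges. The completeness proof, however, produces complexes that need not come from any queue. This leaves open whether $\syn$, or some extension of it, is complete for the systems that motivated it.

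We extend the example to any number of agents and operations in the direct way. A world is the content of the queue. A set of agents sees the subsequence of the values that its members enqueued. Since the agents are asynchronous, a model that contains one interleaving of their operations contains all of them. Otherwise, models and valuations are arbitrary, as in~\cite{CLS}. A \emph{budget} tells how often each agent may enqueue. An \emph{unbounded} agent may enqueue any finite number of times.

We show that $\syn$ is complete for these queue models if there are two agents and one of them is unbounded. For three or more agents, we classify all budgets.
\begin{center}
\begin{tabular}{ll}
\hline
Unbounded agents & Validity on queue models\\
\hline
none & decidable\\
exactly one & $\Pi^0_1$-complete\\
at least two & $\Pi^1_1$-complete\\
\hline
\end{tabular}
\end{center}
In the second case, no recursively enumerable set of axioms restores completeness. In the third, not even an arithmetical set does. With two unbounded agents, validity is still $\Pi^0_1$-complete if all inputs are fixed and only the schedule is uncertain. In contrast, when all agents are unbounded, $\syn$ stays complete both for the language of ordinary distributed knowledge and for the language of~\cite{GKLR}. The lower bounds are therefore due to agent patterns.

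The difficulty in the proofs is that the language has no symbol for order and no means of counting. The parallel edges between two vertices look like an unstructured set. Our observation is that a third agent makes their structure definable. Suppose that each pair among three agents uses what it sees to elect one of its two members, and that the three results never form a cycle. This is expressible by a formula, and it is Arrow's condition of independence of irrelevant alternatives. Unless some result is constant, it forces a dictatorship: the results compare one fixed operation of each agent. Once operations have names, we can force an agent to enqueue only once, obtain coordinates, and simulate counter machines.

Several ingredients are known. Gleissenthall and Rybalchenko~\cite{GR} use the projections of an execution to single threads as epistemic views. Agreement of projections to larger sets is the trace equivalence of concurrency theory~\cite{DR}. The closest undecidability results concern products of three modal logics (Maddux~\cite{Mad}; Hirsch, Hodkinson, and Kurucz~\cite{HHK}). They use three independent coordinates, whereas the three pairwise views of a queue constrain each other. Halpern and Vardi~\cite{HV} obtain $\Pi^1_1$-complete epistemic logics using time and common knowledge, neither of which is available here. Our dictatorship lemma is a variant of the theorems of Arrow~\cite{Arr} and Wilson~\cite{Wil}, and of the positional dictatorship theorems of Gevers~\cite{Gev} and Roberts~\cite{Rob}. We prove it with Barber\`a's method of pivotal voters~\cite{Bar}, and claim only its use for lower bounds as new. The upper bounds adapt the mosaic method for guarded logics~\cite{ABN}.

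Section~\ref{sec:structures} defines queue complexes. Section~\ref{sec:logic} recalls the logic and states the results, and Section~\ref{sec:examples} gives two examples. Completeness and the upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:conclusion} and~\ref{sec:future} contain a summary and open questions.

\section{Queue structures}\label{sec:structures}

Let $\ag$ be a set of $n\geq 2$ agents. We first recall the structures of~\cite{CLS}. In line with their axiom (NE), patterns are non-empty and some agent is alive in every simplex.

\begin{definition}[Complex]
A \emph{simplex} is a set $S=\{(B,i_B)\mid B\subseteq A\}$, where $\emptyset\neq A\subseteq\ag$ and $i_B\in\mathbb N$. The agents in $A$ are \emph{alive} in $S$. We call $(B,i_B)$ the \emph{$B$-face} of $S$, and a \emph{vertex} if $|B|=1$. A \emph{complex} is a set of simplices in which any two simplices with the same $B$-face have the same $C$-face for all $C\subseteq B$.
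\end{definition}

\begin{definition}[Indistinguishability]
An \emph{agent pattern} $G$ is a non-empty set of non-empty subsets of $\ag$. We write $S\sim_G T$ if, for every $B\in G$, the $B$-faces of $S$ and $T$ exist and are equal.
\end{definition}

We omit braces, so that $ab,c$ stands for the pattern $\{\{a,b\},\{c\}\}$. The set of agents occurring in $G$ is $\bigcup G$.

Give the agents pairwise disjoint, countably infinite sets of values. A \emph{history} is a non-empty finite word of values. For $B\subseteq\ag$, the projection $w|_B$ deletes the values of all agents outside $B$. We call $w|_a$ the \emph{local history} of $a$, and say that $a$ is alive in $w$ if it is non-empty. The $i$-th position of $w|_a$ is the \emph{operation} $a_i$. We write $a_i<b_j$ if $a_i$ precedes $b_j$ in $w$.

\begin{definition}[Queue complex]
The \emph{cell} of a history $w$ is the set of all histories with the same local histories as $w$. A \emph{queue complex} is a union of cells.
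\end{definition}

\begin{lemma}\label{lem:complex}
The histories of a queue complex can be identified with the simplices of a complex in such a way that
\begin{equation}\label{eq:sim}
w\sim_G v\quad\text{iff}\quad \text{all of }{\textstyle\bigcup G}\text{ is alive in $w$, and } w|_B=v|_B\text{ for all }B\in G.
\end{equation}
\end{lemma}
\begin{proof}
Number all words. For each set $B$ of agents alive in $w$, let the $B$-face of $w$ carry the number of $w|_B$. This gives a complex, because $w|_B$ determines $w|_C$ for $C\subseteq B$. The largest face determines $w$.
\end{proof}

We use \eqref{eq:sim} as the definition of $\sim_G$ on all histories.

\begin{lemma}[Merging]\label{lem:merge}
Let $a,b,c$ be distinct agents. Let $u$ be a word of values of $a$ and $b$, and $v$ a word of values of $b$ and $c$. If $u|_b=v|_b$, then some word $w$ satisfies $w|_{ab}=u$ and $w|_{bc}=v$.
\end{lemma}
\begin{proof}
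The operations of $b$ cut both words into corresponding gaps. Fill each gap with its content in $u$, followed by its content in $v$.
\end{proof}

\begin{definition}[Budget]
A \emph{budget} is a function $\beta:\ag\to\{1,2,\dots\}\cup\{\infty\}$. An agent $a$ is \emph{unbounded} if $\beta(a)=\infty$, and \emph{bounded} otherwise. A queue complex \emph{respects} $\beta$ if every local history of every agent $a$ has length at most $\beta(a)$.
\end{definition}

\section{Logic}\label{sec:logic}

Formulas are given by $\phi::=p\mid\neg\phi\mid\phi\land\phi\mid[G]\phi$, where $p$ is one of countably many variables and $G$ is an agent pattern. We write $\dia{G}$ for $\neg[G]\neg$. A \emph{simplicial model} is a complex with a set of true variables for each simplex. The formula $[G]\phi$ is true at $S$ if $\phi$ is true at every $T$ in the complex with $S\sim_G T$. We write $\vdash\phi$ for derivability in $\syn$. The only fact about $\syn$ that we need is the following.

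\begin{theorem}[Cachin, Lehnherr, and Studer~\cite{CLS}]\label{thm:CLS}
$\vdash\phi$ if and only if $\phi$ is true at every simplex of every simplicial model.
\end{theorem}

\begin{definition}[Queue model]
A \emph{queue model} is a simplicial model on a queue complex. A formula is \emph{$\beta$-valid} if it is true at every history of every queue model that respects $\beta$. It is \emph{$\beta$-satisfiable} if its negation is not $\beta$-valid.
\end{definition}

In the next three theorems, $\ag$ and $\beta$ are fixed. Hardness refers to many-one reductions.

\begin{theorem}[Completeness]\label{thm:complete}
In each of the following cases, $\phi$ is $\beta$-valid if and only if\/ $\vdash\phi$:
\begin{enumerate}
\item every pattern in $\phi$ has exactly one member;
\item all patterns in $\phi$ consist of singletons, and at most one agent is bounded;
\item $n=2$, and at least one agent is unbounded.
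\end{enumerate}
\end{theorem}

\begin{theorem}[Trichotomy]\label{thm:main}
For $n=2$, $\beta$-validity is decidable. For $n\geq3$, it is
\begin{enumerate}
\item decidable if no agent is unbounded;
\item $\Pi^0_1$-complete if exactly one agent is unbounded;
\item $\Pi^1_1$-complete if at least two agents are unbounded.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed inputs]\label{thm:cell}
Let $n\geq 3$, and let at least two agents be unbounded. Validity on the queue models that respect $\beta$ and consist of a single cell is $\Pi^0_1$-complete.
\end{theorem}

If the axioms and finitary rules of a system are recursively enumerable, or arithmetical, then so is its set of theorems. Hence, Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
Let $n\geq3$. If some agent is unbounded, then no recursively enumerable axiom system with finitary rules is sound and complete for $\beta$-validity. If at least two agents are unbounded, then no arithmetical one is.
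\end{corollary}

\section{Examples}\label{sec:examples}

In both examples, $\ag=\{a,b,c\}$. We write $\Box$ for $[a,b,c]$ and $\Diamond$ for its dual. At a history in which all three agents are alive, $\Box$ ranges over the cell of that history.

\begin{example}[One operation each]
If each agent enqueues once, then a cell has three vertices and two parallel edges between any two of them. This is the graph underlying the dining cryptographers model of~\cite{CLS}. That model contains all eight triangles. The queue has only six, because the two cyclic combinations of edges do not come from a history.

Queue models satisfy more than $\syn$ proves. By Lemma~\ref{lem:merge}, the formula $\Diamond p\to\dia{ab,c}\dia{bc,a}p$ is valid on them. It can be refuted on two triangles that share all vertices but no edge.
\end{example}

\begin{example}[Lattice paths]\label{ex:paths}
Consider a cell in which $a$, $b$, and $c$ have $m$, $m'$, and one operation, respectively. Read $w|_{ab}$ as a path from $(0,0)$ to $(m,m')$, where $a$ steps right and $b$ steps up. The operation of $c$ marks a point $(x,y)$ on this path. Thus, the histories are exactly the pairs of a path and a point on it. The projection $w|_{ac}$ records the column $x$, and $w|_{bc}$ records the row $y$. The modalities have the following ranges:
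\begin{center}
\begin{tabular}{ll}
$[ab,c]$ & the points of the current path,\\
$[ab,ac]$ & the points of the current path in the current column,\\
$[ab,bc]$ & the points of the current path in the current row,\\
$[ac,bc]$ & the paths through the current point.
\end{tabular}
\end{center}
\end{example}

\section{Completeness and upper bounds}\label{sec:upper}

Fix a formula $\phi$, and let $\sub$ be the set of its subformulas. We first describe queue models by finite pieces. We then derive Theorem~\ref{thm:complete} and all upper bounds.

\subsection{Mosaics}

Let $\emptyset\neq B\subseteq A\subseteq\ag$ and $\mu:A\to\{1,2,\dots\}$. The set $\sch(\mu,B)$ of \emph{schedules} consists of the words over the alphabet $B$ in which each $a\in B$ occurs $\mu(a)$ times.

\begin{definition}[Mosaic]
A \emph{mosaic} is a tuple $\mos=(A,\mu,K,T)$ with $A$ and $\mu$ as above. For each non-empty $B\subseteq A$ and $u\in\sch(\mu,B)$, the set $K(u)$ consists of formulas $[G]\psi\in\sub$ with $\bigcup G=B$. The partial function $T$ maps schedules to subsets of $\sub$. It is defined on all or none of each set $\sch(\mu,B)$, and on all of $\sch(\mu,A)$. Whenever $T(v)$ is defined, with $v\in\sch(\mu,B)$, we require the following for formulas in $\sub$.
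\begin{enumerate}
\item[$\mathsf M1$:] $\neg\psi\in T(v)$ iff $\psi\notin T(v)$, and $\psi\land\chi\in T(v)$ iff $\psi,\chi\in T(v)$. Moreover, $[G]\psi\in T(v)$ iff $\bigcup G\not\subseteq B$ or $[G]\psi\in K(v|_{\bigcup G})$.
\item[$\mathsf M2$:] If $[G]\psi\in K(u)$ and $u|_C=v|_C$ for all $C\in G$, then $\psi\in T(v)$.
\end{enumerate}
For $B\subseteq A$, the \emph{restriction} $\mos|_B$ consists of the values of $\mu$ on $B$ and those of $K$ and $T$ on schedules that use only agents in $B$.
\end{definition}

\begin{definition}[Saturation]
A \emph{demand} of $\mos$ is a pair $(u,[G]\psi)$ with $B:=\bigcup G\subseteq A$, $u\in\sch(\mu,B)$, and $[G]\psi\in\sub\setminus K(u)$. A mosaic $\mos'=(A',\mu',K',T')$ \emph{meets} it if $B\subseteq A'$, $\mos'|_B=\mos|_B$, and some $v\in\sch(\mu',A')$ satisfies $\psi\notin T'(v)$ and $v|_C=u|_C$ for all $C\in G$. A set of mosaics is \emph{saturated} if every demand of a member is met by a member.
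\end{definition}

\begin{lemma}\label{lem:mosaic}
The formula $\phi$ is $\beta$-satisfiable if and only if there is a saturated set of mosaics, all with $\mu\leq\beta$, such that $\phi\in T(v)$ for some member and some $v$.
\end{lemma}
\begin{proof}
Given local histories of lengths $\mu(a)$, a schedule $u$ determines a history $\hat u$ by filling in the values.

From left to right, we turn each cell of a model into a mosaic. Its local histories determine $A$ and $\mu$. If $\hat u$ belongs to the model, let $T(u)$ be the set of subformulas true there. Put a formula $[G]\psi$ of the required form into $K(u)$ if $\psi$ is true at all histories $w$ of the model with $\hat u\sim_G w$. Conditions $\mathsf M1$ and $\mathsf M2$ follow from the definition of truth. For a demand $(u,[G]\psi)$, there is a history $w\sim_G\hat u$ at which $\psi$ fails. Its cell has the same local histories on $\bigcup G$, and these determine the restriction to $\bigcup G$. Hence, the mosaic of that cell meets the demand.

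From right to left, we build a tree. Each node carries a mosaic and, for each $a\in A$, a local history of length $\mu(a)$. The root carries a mosaic with $\phi\in T(v)$. For each demand $(u,[G]\psi)$ at a node, add a child whose mosaic meets it. The child inherits the local histories of the agents in $\bigcup G$. Its other local histories are fresh.

Say that $w$ \emph{occurs} at a node if $w=\hat u$ for one of the node's schedules. If $w$ occurs at two nodes, then its non-empty local histories are inherited along every edge of the path between them. All mosaics on this path therefore have the same restriction to the agents alive in $w$. Hence, $K(w)$ and $T(w)$, including whether $T(w)$ is defined, do not depend on the node. The histories for which $T(w)$ is defined form a queue complex that respects $\beta$. Let $p$ be true at $w$ iff $p\in T(w)$.

We show by induction that a subformula is true at $w$ iff it belongs to $T(w)$. By $\mathsf M1$, only $[G]\psi$ with all of $B=\bigcup G$ alive in $w$ needs attention. Suppose that $[G]\psi\in K(w|_B)$ and $w\sim_G w'$. Then $w|_B$ occurs at every node where $w'$ occurs, so $\psi\in T(w')$ by $\mathsf M2$. If $[G]\psi\notin K(w|_B)$, then the child for this demand provides $w'\sim_G w$ with $\psi\notin T(w')$.
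\end{proof}

\subsection{Completeness}

Case~1 below is close to the theorem of~\cite{GKLR} that, for their language, every semi-simplicial model is bisimilar to one without parallel faces. We give a direct proof.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By Lemma~\ref{lem:complex} and Theorem~\ref{thm:CLS}, it suffices to show that if $\phi$ is true somewhere in a simplicial model, then it is $\beta$-satisfiable.

\emph{Case 1.} We turn each simplex $S$ into a mosaic. Let $A$ be its set of live agents, and let $\mu=1$. For $u\in\sch(\mu,B)$, let $K(u)$ consist of the subformulas $[\{B\}]\psi$ true at $S$. If the model contains a simplex $S_B$ whose largest face is the $B$-face of $S$, let $T(u)$ be the set of subformulas true at $S_B$. Conditions $\mathsf M1$ and $\mathsf M2$ hold because $S_B\sim_{\{C\}}S$ for all non-empty $C\subseteq B$.

For a demand $(u,[\{B\}]\psi)$, choose $S'\sim_{\{B\}}S$ at which $\psi$ fails. The restriction to $B$ depends only on the $B$-face. So the mosaic of $S'$ meets the demand, with $v$ equal to $u$ followed by the other live agents of $S'$. Lemma~\ref{lem:mosaic} applies.

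\emph{Cases 2 and 3.} Let $M=2^{|\sub|}$. Assign distinct local histories to the vertices of each agent, of length $M$ if the agent is unbounded and of length one otherwise. The vertices of a simplex then determine a cell. Let $Q$ be the union of these cells.

A cell with one live agent has one history and comes from one simplex. Any other cell has an unbounded live agent and thus more than $M$ histories. Hence, we can map each $w\in Q$ to a simplex $\pi(w)$ that determines its cell, in such a way that for every simplex $S$, some $\pi(v)$ has the same vertices and the same true subformulas as $S$. Give $w$ the valuation of $\pi(w)$.

By induction, $w$ and $\pi(w)$ satisfy the same subformulas. If $G$ consists of singletons, then $\sim_G$ depends only on vertices. So $w\sim_G v$ iff $\pi(w)\sim_G\pi(v)$, and any simplex refuting $\psi$ can be replaced by one of the form $\pi(v)$. For $n=2$, every other pattern contains $\ag$. In both models, its relation is the identity on the worlds with two live agents and is empty elsewhere.
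\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
The set of $\beta$-satisfiable formulas is always in $\Sigma^1_1$. It is recursively enumerable if exactly one agent is unbounded. It is decidable if no agent is unbounded or if $n=2$.
\end{lemma}
\begin{proof}
Satisfiability asks for a set of histories, each labelled with its true subformulas, subject to an arithmetical condition. This is a $\Sigma^1_1$ statement. If no agent is unbounded, then there are finitely many mosaics, and they can be listed. Hence, Lemma~\ref{lem:mosaic} gives a decision procedure, uniformly in the budget. If $n=2$ and some agent is unbounded, the preceding proof shows that $\infty$ can be replaced by $2^{|\sub|}$.

Finally, let $a$ be the only unbounded agent, and take a set of mosaics as in Lemma~\ref{lem:mosaic}. Put $\mu(a)=0$ if $a\notin A$. For demands with $a\notin\bigcup G$, the triple $(\mos|_{\bigcup G},u,[G]\psi)$ takes finitely many values, and it determines which mosaics meet the demand. Choose one such member for each triple that occurs, and one member with $\phi\in T(v)$. Let $M\geq1$ bound $\mu(a)$ on the chosen members.

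The members with $\mu(a)\leq M$ still form a saturated set. Indeed, demands with $a\notin\bigcup G$ are met by chosen members, and a mosaic that meets any other demand has the same value of $\mu(a)$. Thus, $\phi$ is $\beta$-satisfiable iff it is satisfiable after replacing $\infty$ by some finite $M$. This condition is recursively enumerable.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix three agents $a,b,c$, and keep the notation $\Box=[a,b,c]$. A \emph{$G$-atom} is a formula $[G]p$ whose variable $p$ is used for no other purpose. Its truth value is constant on each class of $\sim_G$. Conversely, we can give it arbitrary truth values on these classes by choosing the valuation of $p$. For example, an $ab$-atom is an arbitrary property of $w|_{ab}$.

All formulas in this section are built from atoms by Boolean connectives and modalities, and they mention only the agents $a,b,c$. For such formulas, the other agents do not matter.

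\begin{lemma}\label{lem:three}
A formula of this form that implies $\Diamond\top$ is $\beta$-satisfiable if and only if it is satisfiable for the agent set $\{a,b,c\}$ with the restricted budget. The same holds for single-cell models.
\end{lemma}
\begin{proof}
The non-empty projections $w|_{abc}$ of a queue complex form a queue complex. For patterns over $a,b,c$, we have $w\sim_G v$ iff $w|_{abc}\sim_G v|_{abc}$. For each atom $[G]p$, make $p$ true at $w|_{abc}$ iff the atom is true at $w$. Then the atoms, and by induction all formulas built from them, have the same truth value at $w$ and $w|_{abc}$. Conversely, let each further agent enqueue one fixed value at an arbitrary position, and give $w$ the valuation of $w|_{abc}$. Both constructions turn a single cell into a single cell.
\end{proof}

From now on, $\ag=\{a,b,c\}$, and all cells under discussion have three live agents.

\subsection{Dictators}

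Let $f$ be an $ab$-atom, $g$ a $bc$-atom, and $h$ an $ac$-atom. The formula
\[
\F{Arrow}(f,g,h):=\Box(f\lor g\lor h)\land\Box\neg(f\land g\land h)\land\bigwedge_{\theta\in\{f,g,h\}}(\Diamond\theta\land\Diamond\neg\theta)
\]
says that the three atoms never all agree in the cell and that none is constant on it.

\begin{lemma}[Dictators]\label{lem:arrow}
A cell satisfies $\F{Arrow}(f,g,h)$ if and only if there are operations $a_i,b_j,c_k$ such that either
\begin{equation}\label{eq:dictator}
f\iff a_i<b_j,\qquad g\iff b_j<c_k,\qquad h\iff c_k<a_i
\end{equation}
holds throughout the cell, or the same holds with all three inequalities reversed.
\end{lemma}
\begin{proof}
All six orders of $a_i,b_j,c_k$ occur in a cell. Hence, the three comparisons in \eqref{eq:dictator} take exactly the six non-constant triples of truth values. This proves the direction from right to left.

For the converse, call $(i,j)$ a \emph{pivot} of $f$ if $f$ has different values on two $ab$-projections that differ by exchanging the adjacent operations $a_i$ and $b_j$. Pivots of $g$ and $h$ are defined likewise. Any two $ab$-projections are connected by adjacent exchanges, and it suffices to exchange pairs that they order differently. Since $f$ is not constant, it has a pivot. So do $g$ and $h$.

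Let $(i,j)$ be a pivot of $f$, witnessed by $u,u'$. Let $(j',k)$ be a pivot of $g$, witnessed by $v,v'$. We claim that $j=j'$. Suppose not. Delete $a_i$ from $u$ and $c_k$ from $v$, and merge the two words by Lemma~\ref{lem:merge}. In the result, replace
\[
b_j\ \text{ by }\ a_ib_j\text{ or }b_ja_i,\qquad\text{and}\qquad b_{j'}\ \text{ by }\ b_{j'}c_k\text{ or }c_kb_{j'}.
\]
The projections of these four words to $ab$ and $bc$ run through $\{u,u'\}\times\{v,v'\}$. So they are histories of the cell, and $(f,g)$ takes all four values on them. Since $j\neq j'$, they have the same projection to $ac$, and hence the same value of $h$. In one of them, $f$, $g$, and $h$ agree, which is a contradiction.

Thus, all pivots of $f$ and $g$ involve one operation $b_j$. By symmetry, all pivots of $g$ and $h$ involve one operation $c_k$, and all pivots of $h$ and $f$ involve one operation $a_i$. In particular, $(i,j)$ is the only pivot of $f$. Two projections that order $a_i,b_j$ alike are connected without exchanging this pair. Therefore, $f$ is either $a_i<b_j$ or its negation, and similarly for $g$ and $h$.

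Suppose that some, but not all, of the three comparisons are negated. There is a history in which exactly those comparisons are true. At this history, $f,g,h$ are all false, which is again a contradiction.
\end{proof}

\begin{remark}[Reversal]\label{rem:reverse}
Reading all histories of a cell backwards preserves every relation $\sim_G$ among them. A modality whose pattern mentions all three agents does not leave the cell. When evaluating formulas built from atoms with such modalities, we may therefore assume that \eqref{eq:dictator} holds for one chosen triple satisfying $\F{Arrow}$.
\end{remark}

Named operations allow us to bound the length of a local history. Let
\begin{align*}
\F{Once}_c(f,g,h)&:=\Box\big((g\leftrightarrow\neg h)\to\dia{ac,bc}f\land\dia{ac,bc}\neg f\big),\\
\F{Once}_b(f,g,h)&:=\Box\big((f\leftrightarrow\neg g)\to\dia{ab,bc}h\land\dia{ab,bc}\neg h\big).
\end{align*}

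\begin{lemma}\label{lem:once}
A cell that satisfies $\F{Arrow}(f,g,h)$ satisfies $\F{Once}_c(f,g,h)$ if and only if $c$ has exactly one operation. The same holds for $b$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:dictator}. Then $g\leftrightarrow\neg h$ says that $a_i$ and $b_j$ lie on the same side of $c_k$. If $c_k$ is the only operation of $c$, we can rearrange that side so that all operations of $a$ come first, or all those of $b$. This preserves the projections to $ac$ and $bc$.

Now suppose that $c$ has several operations. If $k>1$, list all operations of $a$, then $c_1$, then all operations of $b$, and then the remaining ones of $c$. If $k=1$, list $c_1$, all operations of $a$, the remaining ones of $c$, and all operations of $b$. In both cases, $a_i$ and $b_j$ lie on the same side of $c_k$, and $a_i<c_l<b_j$ for some $l$. The projections to $ac$ and $bc$ fix these two inequalities, so $\dia{ac,bc}\neg f$ fails. The claim for $b$ is symmetric.
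\end{proof}

\subsection{Counter machines}

A \emph{counter machine} has finitely many states, an initial state $q_0$, counters $1,\dots,d$ with values in $\mathbb N$, and finitely many transitions $(q,o_1,\dots,o_d,q')$. Each $o_k$ is one of the following relations between the old value $N$ and the new value $N'$ of counter $k$:
\[
\begin{array}{lll}
\F{keep}:\ N'=N,\quad&\F{inc}:\ N'=N+1,\quad&\F{dec}:\ N'=N-1,\\
\F{zero}:\ N=N'=0,\quad&\F{guess}:\ \text{no condition}.
\end{array}
\]
Runs start in $q_0$ with all counters zero.

\begin{lemma}\label{lem:machines}
The existence of an infinite run with bounded counter values is $\Sigma^0_1$-hard. The existence of an infinite run is $\Sigma^1_1$-hard.
\end{lemma}
\begin{proof}
Deterministic counter machines simulate Turing machines~\cite{Min}. Given one, add a counter that increases at each step, and let the halting state loop while keeping all counters. The run is bounded iff the original machine halts.

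It is $\Sigma^1_1$-complete whether a primitive recursive tree of finite sequences of numbers has an infinite branch~\cite{Rog}. Given such a tree, let the machine store a sequence, initially empty. It repeatedly guesses a number, appends it, and runs a terminating test for membership in the tree. It stops if the test fails. This machine has an infinite run iff the tree has an infinite branch.
\end{proof}

Both reductions have the same outline. Rename the three agents as $e,l,r$. A cell will hold a \emph{left} configuration on the faces of $el$ and a \emph{right} configuration on the faces of $er$.

\begin{definition}[Coding]
A \emph{coding} consists of formulas $\F{Frame}$ and $\F{Keep}_k$, $\F{Inc}_k$, $\F{Dec}_k$, $\F{Zero}_k$ for $1\leq k\leq d$. They are constant on cells, and $\F{Frame}$ implies $\Diamond\top$. In any queue model, the coding assigns left and right counter values to each cell satisfying $\F{Frame}$, subject to the following conditions.
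\begin{enumerate}
\item[$\mathsf C1$:] Two such cells with the same local histories of $e$ and $l$ have the same left values. The same holds for $e$, $r$, and the right values.
\item[$\mathsf C2$:] If one of the four formulas for counter $k$ holds in such a cell, then its left value $N$ and right value $N'$ are in the relation of the same name.
\end{enumerate}
\end{definition}

For each state $q$, take an atom $L_q$ for the pattern $\{\{e\},\{l\}\}$ and an atom $R_q$ for $\{\{e\},\{r\}\}$. Let $\F{Conf}$ say that $\F{Frame}$, exactly one $L_q$, and exactly one $R_q$ hold. Write $O_k$ for the formula of counter $k$ named by $o_k$, with $O_k=\top$ for $\F{guess}$. Define
\begin{align*}
\F{Step}&:=\F{Conf}\land\bigvee_{(q,o_1,\dots,o_d,q')}\Big(L_q\land R_{q'}\land\bigwedge_k O_k\Big),\\
\F{Copy}&:=\F{Conf}\land\bigvee_q(L_q\land R_q)\land\bigwedge_k\F{Keep}_k,\\
\F{Run}&:=\F{Copy}\land L_{q_0}\land\bigwedge_k\F{Zero}_k\land[e]\big(\F{Copy}\to\dia{el}(\F{Step}\land\dia{er}\F{Copy})\big).
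\end{align*}

\begin{lemma}\label{lem:run}
If $\F{Run}$ is true at a history $w$, then the machine has an infinite run. Its configurations are left configurations of cells in which $e$ has the local history $w|_e$.
\end{lemma}
\begin{proof}
The left configuration of the cell of $w$ is initial. From any history $v\sim_e w$ that satisfies $\F{Copy}$, we reach a $\F{Step}$-cell through $el$ and then a $\F{Copy}$-cell through $er$. By $\mathsf C1$ and the choice of the state atoms, the first move preserves the left configuration and the second preserves the right one. By $\mathsf C2$, the new left configuration is a successor of the old one. Both moves preserve the local history of $e$, so we can repeat them.
\end{proof}

For the converse, let $\gamma_0,\gamma_1,\dots$ be an infinite run. A \emph{ladder} for it has one local history for $e$, distinct local histories $u_0,u_1,\dots$ for $l$, and distinct local histories $v_0,v_1,\dots$ for $r$. Its cells are given by the pairs $(u_t,v_t)$ and $(u_t,v_{t+1})$. The atom $L_q$ is true at $u_t$, and $R_q$ at $v_t$, iff $q$ is the state of $\gamma_t$.

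We call a model on a ladder \emph{faithful} if every cell $(u_t,v_{t'})$ satisfies $\F{Frame}$, as well as each counter formula whose relation holds between $\gamma_t$ and $\gamma_{t'}$.

\begin{lemma}\label{lem:ladder}
In a faithful ladder, the cell $(u_0,v_0)$ satisfies $\F{Run}$.
\end{lemma}
\begin{proof}
The cells $(u_t,v_t)$ satisfy $\F{Copy}$, the cells $(u_t,v_{t+1})$ satisfy $\F{Step}$, and $\gamma_0$ is initial. Let $w$ be any history with $w|_l=u_t$. The history $w'=w|_{el}\,v_{t+1}$ satisfies $\F{Step}$, and $w''=w'|_{er}\,u_{t+1}$ satisfies $\F{Copy}$. We have $w\sim_{el}w'\sim_{er}w''$.
\end{proof}

\subsection{One unbounded agent}

\begin{lemma}\label{lem:one}
If $a$ is unbounded, then $\beta$-satisfiability is $\Sigma^0_1$-hard.
\end{lemma}
\begin{proof}
Take $(e,l,r)=(a,b,c)$ and
\[
\F{Frame}:=\F{Arrow}(f,g,h)\land\F{Once}_b(f,g,h)\land\F{Once}_c(f,g,h).
\]
In a cell that satisfies it, $b$ and $c$ have one operation each. Let $a$ have $m$ operations. Let $x$ and $y$ be the numbers of operations of $a$ that precede $b_1$ and $c_1$, respectively. Every pair $(x,y)\in\{0,\dots,m\}^2$ occurs. The projection to $ab$ records exactly $x$, and that to $ac$ records exactly $y$.

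For each counter, take an $ab$-atom $P$ and an $ac$-atom $P'$. They define subsets of $\{0,\dots,m\}$. The left value is $|P|$ and the right value is $|P'|$. These values satisfy $\mathsf C1$ and do not change under reversal. By Remark~\ref{rem:reverse}, we may assume that $g$ means $b_1<c_1$. Then
\[
\F{lt}:=[ab,ac]g,\qquad\F{gt}:=[ab,ac]\neg g,\qquad\F{eq}:=\neg\F{lt}\land\neg\F{gt}
\]
mean $x<y$, $x>y$, and $x=y$. Dropping the counter index, define
\begin{align*}
\F{Keep}&:=\Box\big(\F{eq}\to(P\leftrightarrow P')\big),\qquad\F{Zero}:=\Box(\neg P\land\neg P'),\\
\F{Inc}&:=\Diamond P'\land\Box\big(P\leftrightarrow\dia{ab,c}(\F{lt}\land P')\big)\land\Box(\F{eq}\land P\to P'),\\
\F{Dec}&:=\Diamond P\land\Box\big(P'\leftrightarrow\dia{ac,b}(\F{gt}\land P)\big)\land\Box(\F{eq}\land P'\to P).
\end{align*}
Condition $\mathsf C2$ is clear for $\F{Keep}$ and $\F{Zero}$. If $\F{Inc}$ holds, let $N=\max P'$. The second conjunct gives $P=\{0,\dots,N-1\}$, and the third then gives $P'=\{0,\dots,N\}$. The case of $\F{Dec}$ is symmetric. Hence, we have a coding.

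If $\F{Run}$ is satisfiable, then Lemma~\ref{lem:run} yields an infinite run. The local history of $a$ is the same in all its cells, so the counters are bounded by $m+1$.

Conversely, take an infinite run with counters bounded by $m\geq1$. Form a ladder in which $a$ has $m$ operations and $b,c$ have one each. Interpret $f,g,h$ by \eqref{eq:dictator} with $i=j=k=1$. If a counter has the value $N$ in $\gamma_t$, let $P$ at $u_t$ and $P'$ at $v_t$ be $\{0,\dots,N-1\}$. This ladder is faithful and respects $\beta$. The claim follows from Lemmas~\ref{lem:ladder} and~\ref{lem:machines}.
\end{proof}

\subsection{Two unbounded agents}

To let counters grow without bound, we must pass numbers between two long local histories. We do so with the lattice paths of Example~\ref{ex:paths}. The first step is to name two thresholds on each axis. Take two triples of atoms $(f_1,g_1,h_1)$ and $(f_2,g_2,h_2)$. Put $X_s:=\neg h_s$ and $Y_s:=g_s$ for $s=1,2$, and let
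\begin{align*}
\F{Grid}:={}&\F{Arrow}(f_1,g_1,h_1)\land\F{Arrow}(f_2,g_2,h_2)\land\F{Once}_c(f_1,g_1,h_1)\\
&\land\Box(Y_2\to Y_1)\land\Diamond(X_1\land\neg X_2)\land\Diamond(Y_1\land\neg Y_2).
\end{align*}

\begin{lemma}\label{lem:grid}
A cell that satisfies $\F{Grid}$ has the form of Example~\ref{ex:paths}. After a reversal if necessary, there are $1\leq i_1<i_2\leq m$ and $1\leq j_1<j_2\leq m'$ such that $X_s$ means $x\geq i_s$ and $Y_s$ means $y\geq j_s$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:once}, $c$ has one operation. Assume \eqref{eq:dictator} for the first triple. If the second triple had the reversed form, then $Y_2\land\neg Y_1$ would hold at $y=0$. So both triples satisfy \eqref{eq:dictator}, which gives the meanings of $X_s$ and $Y_s$. The last two conjuncts give the strict inequalities.
\end{proof}

Conversely, let $m,m'\geq2$ in Example~\ref{ex:paths}. Then $\F{Grid}$ holds if, as in \eqref{eq:dictator}, the first triple compares the first operations of the agents and the second triple compares their last operations. We call this the \emph{standard interpretation}. It has $i_1=j_1=1$, $i_2=m$, and $j_2=m'$.

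\begin{definition}[Ruler]
A \emph{column ruler} is a triple of $ac$-atoms $(\lambda_z)_{z\in\mathbb Z_3}$ of which exactly one holds in each column. We regard it as a function $\lambda:\{0,\dots,m\}\to\mathbb Z_3$. Its \emph{value} $\|\lambda\|$ is the number of $x<m$ with $\lambda(x+1)\neq\lambda(x)$. It is \emph{monotone} if $\lambda(x+1)-\lambda(x)\in\{0,1\}$ for all $x<m$. \emph{Row rulers} $\rho$ are defined in the same way from $bc$-atoms.
\end{definition}

Put $\F{cross}_s:=\dia{ab,ac}Y_s\land\dia{ab,ac}\neg Y_s$. Let $\F{Ruler}(\lambda)$ say that exactly one $\lambda_z$ holds at each history of the cell and that, for all $z\in\mathbb Z_3$,
\begin{equation}\label{eq:ruler}
\begin{split}
\neg\Diamond\big(&\dia{ab,c}(\F{cross}_1\land\lambda_{z+1})\land\dia{ab,c}(\F{cross}_2\land\lambda_z)\\
&\land[ab,c](Y_1\land\neg Y_2\to\neg\lambda_{z+2})\big).
\end{split}
\end{equation}
For row rulers, exchange $a$ with $b$ and $X$ with $Y$.

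\begin{lemma}\label{lem:ruler}
In a cell oriented as in Lemma~\ref{lem:grid}, $\F{Ruler}(\lambda)$ holds if and only if $\lambda$ is a monotone ruler. The same holds for row rulers.
\end{lemma}
\begin{proof}
Let a path enter row $j_s$ in column $x_s$. On this path, $\F{cross}_s$ holds exactly in column $x_s$. The points that satisfy $Y_1\land\neg Y_2$ cover exactly the columns $x_1,\dots,x_2$. Since $j_1<j_2$, every pair $x_1\leq x_2$ arises from some path.

Thus, \eqref{eq:ruler} says that no interval of columns starts with label $z+1$, ends with label $z$, and avoids label $z+2$. A monotone ruler has no such interval. Any other ruler has one, for some $z$, that consists of two adjacent columns.
\end{proof}

Two monotone rulers can be compared by asking for a path along which they advance together. For $s\in\{-1,0,1\}$, let $\delta_s:=\bigvee_z(\lambda_z\land\rho_{z+s})$. Put $s^*=s$ if $s\neq0$ and $s^*=1$ otherwise. Define
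\[
\F{Diff}_s:=\Diamond[ab,c]\big((\delta_0\lor\delta_{s^*})\land(\neg X_1\land\neg Y_1\to\delta_0)\land(X_2\land Y_2\to\delta_s)\big).
\]

\begin{lemma}\label{lem:diff}
Consider a cell that satisfies $\F{Grid}\land\F{Ruler}(\lambda)\land\F{Ruler}(\rho)$.
\begin{enumerate}
\item If $\F{Diff}_s$ holds, then $\|\rho\|=\|\lambda\|+s$.
\item Assume the standard interpretation. Let $\lambda(x)=\min(x,N)\bmod 3$ and $\rho(y)=\min(y,N')\bmod3$, with $N\leq m$ and $N'\leq m'$. If $N'=N+s$, then $\F{Diff}_s$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Values of rulers do not change under reversal, so we orient the cell as in Lemma~\ref{lem:grid}. Let the integer $D(x,y)$ be the number of changes of $\rho$ up to row $y$, minus the number of changes of $\lambda$ up to column $x$.

Take a path that witnesses $\F{Diff}_s$. At $(0,0)$, we have $D=0$ and $\delta_0$. By monotonicity, $D(x,y)\equiv\rho(y)-\lambda(x)\pmod3$ everywhere. Along the path, $D$ is therefore congruent to $0$ or $s^*$. As it changes by at most one per step, it never leaves the set $\{0,s^*\}$. At $(m,m')$, the formula $\delta_s$ holds. Hence, $\|\rho\|-\|\lambda\|=D(m,m')=s$.

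For the second claim, follow the staircase from $(0,0)$ to $(N,N')$ on which $y-x\in\{0,s^*\}$. Continue to $(m,m')$ in any way. On this last part, both labels are constant and $\delta_s$ holds. The two implications in $\F{Diff}_s$ concern only the endpoints, where they are satisfied.
\end{proof}

\begin{lemma}\label{lem:two}
If $a$ and $b$ are unbounded, then $\beta$-satisfiability is $\Sigma^1_1$-hard.
\end{lemma}
\begin{proof}
Take $(e,l,r)=(c,a,b)$. Give each counter a column ruler $\lambda$ and a row ruler $\rho$, with left value $\|\lambda\|$ and right value $\|\rho\|$. Let $\F{Frame}$ be the conjunction of $\F{Grid}$ and the formulas $\F{Ruler}$ for all these rulers. Put
\[
\F{Keep}:=\F{Diff}_0,\quad\F{Inc}:=\F{Diff}_1,\quad\F{Dec}:=\F{Diff}_{-1},\quad\F{Zero}:=\Box(\lambda_0\land\rho_0).
\]
Condition $\mathsf C1$ holds because the local histories of $a$ and $c$ determine the function $\lambda$, and those of $b$ and $c$ determine $\rho$. Condition $\mathsf C2$ is clear for $\F{Zero}$ and follows from Lemma~\ref{lem:diff} otherwise. Thus, if $\F{Run}$ is satisfiable, the machine has an infinite run.

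Conversely, take an infinite run. Form a ladder in which $c$ has one operation, and in which the lengths of $u_t$ and $v_t$ are two more than the largest counter value in $\gamma_t$. Use the standard interpretation. If a counter has the value $N$ in $\gamma_t$, let both of its rulers, at $u_t$ and at $v_t$, be $\min(\cdot,N)\bmod3$. Each atom then depends only on the projection that it may depend on. By Lemmas~\ref{lem:ruler} and~\ref{lem:diff}, the ladder is faithful. It respects $\beta$, so the claim follows from Lemmas~\ref{lem:ladder} and~\ref{lem:machines}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives the upper bounds. Lemmas~\ref{lem:one} and~\ref{lem:two} give the lower bounds for three agents, and Lemma~\ref{lem:three} extends them to all $n\geq3$.
\end{proof}

\subsection{A single cell}

Ladders use uncertainty about the values that other agents enqueue. To do without it, we reduce from the \emph{finite tiling problem}. An instance is a finite set of Wang tiles with a blank tile that matches itself on all sides. The question is whether the plane has a valid tiling with finitely many, but at least one, non-blank tiles. The halting problem reduces to this problem (Kari~\cite{Kar}), so it is $\Sigma^0_1$-complete.

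\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Cells are finite, so satisfiability in a single cell is recursively enumerable. For hardness, let $a$ and $b$ be unbounded and apply Lemma~\ref{lem:three}. For each tile $\tau$, take an atom for the pattern $ac,bc$, also written $\tau$. In the setting of Example~\ref{ex:paths}, it is an arbitrary property of the point $(x,y)$. Let $\F{Tiling}$ be the conjunction of the following formulas:
\begin{enumerate}
\item $\F{Grid}\land\F{Ruler}(\lambda)\land\F{Ruler}(\rho)$;
\item a formula saying that exactly one tile holds at each history of the cell;
\item $\Diamond\neg\F{blank}\land\Box(\neg X_1\lor X_2\lor\neg Y_1\lor Y_2\to\F{blank})$;
\item $\neg\Diamond\big([ab,bc]\lambda_z\land\tau\land\dia{ab,bc}\tau'\big)$, for all $z$ and $\tau\neq\tau'$;
\item $\neg\Diamond\big([ab,bc]\neg\lambda_{z+2}\land\lambda_z\land\tau\land\dia{ab,bc}(\lambda_{z+1}\land\tau')\big)$, for all $z$ and all $\tau,\tau'$ such that $\tau'$ may not stand directly to the right of $\tau$;
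\item the versions of 4 and 5 with $\rho$ for $\lambda$, the pattern $ab,ac$ for $ab,bc$, and ``above'' for ``to the right of''.
\end{enumerate}

Suppose that a cell satisfies $\F{Tiling}$, and orient it as in Lemma~\ref{lem:grid}. Each point of $\{0,\dots,m\}\times\{0,\dots,m'\}$ carries a tile. The border is blank, and some tile is not.

Let $x<m$ and $0<y<m'$. The path $a^xb^ya\,b^{m'-y}a^{m-x-1}$ meets row $y$ exactly in $(x,y)$ and $(x+1,y)$. If $\lambda(x+1)=\lambda(x)$, then these points carry the same tile by~4. Otherwise, $\lambda(x+1)=\lambda(x)+1$, and their tiles match by~5. Both conclusions also hold in the blank rows $0$ and $m'$. Thus, adjacent columns are identical if their labels agree, and they match otherwise. The same holds for rows. Contract each maximal block of consecutive columns with equal labels to one column, and do the same for rows. This gives a correctly tiled rectangle with a blank border and a non-blank tile. Fill the rest of the plane with blank tiles.

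Conversely, take a solution. Choose a rectangle with $m,m'\geq2$ that contains all non-blank tiles in its interior, and form the corresponding cell. Use the standard interpretation, $\lambda(x)=x\bmod3$, and $\rho(y)=y\bmod3$. Items 1 to 3 hold. A path meets each row in an interval of columns. If this interval has only one label, then it is a single point. If it has exactly the labels $z$ and $z+1$, then it consists of two adjacent points with $z$ on the left. Hence, 4 and 5 hold, and 6 is symmetric.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The completeness theorem for $\syn$ can be strengthened to the shared queue for two agents, one of which is unbounded. With a third agent, a single unbounded agent excludes every effective axiomatisation, and two unbounded agents make validity $\Pi^1_1$-complete. The reason is that the three pairwise views of a history must fit into one linear order. By an argument from social choice, this constraint lets a formula recover individual operations from the parallel faces.

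\section{Future Work}\label{sec:future}

Theorem~\ref{thm:main} covers all budgets, but Theorem~\ref{thm:cell} does not: we have not classified single-cell models with exactly one unbounded agent. It also remains to determine which sets of agent patterns, between the two fragments of Theorem~\ref{thm:complete} and the full language, have a decidable logic on queue models. Finally, a queue reveals the entire order of a group's operations. One may ask which objects that reveal less, such as objects with some commuting operations, still force dictators.

\end{document}
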